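\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\DeclareMathOperator{\ALG}{ALG}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\twr}{twr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\title{Bandits with Switching Costs:\\ Matching the Best Arm Costs an Iterated Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial bandits with $K$ arms, $T$ rounds, and a cost for every change of arm.
The aim is to pay at most $1+\eps$ times the loss of the best arm, plus a small additive term.
With full feedback, or with free switches, this term can be independent of $T$.
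We show that the two restrictions together rule this out.
Every competitive ratio below $K$ requires an additive term $\Omega(\log^* T)$, whereas cycling through the arms achieves the ratio $K+\eps$ with no dependence on $T$.
We then give an algorithm with ratio $1+\eps$ and an additive term polynomial in $\log^* T$.
Thus, for every ratio strictly between $1$ and $K$, the optimal additive term is $(\log^* T)^{\Theta(1)}$.
Both bounds extend to policy regret against memory-bounded adversaries.
\end{abstract}

\section{Introduction}

\emph{Bandits with Switching Costs} model repeated decisions in which only the option in use can be evaluated, and replacing it takes effort.
A server that runs one of several caching policies is a typical example.

There are $K\ge2$ arms and $T\ge2$ rounds.
An oblivious adversary fixes loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$.
In round $t$, the algorithm plays an arm $a_t$ and observes only $\ell_t(a_t)$.
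Each switch costs $D\ge1$. We write
\[
\ALG=\sum_{t=1}^T\ell_t(a_t)+D\sum_{t=2}^T\mathbf 1(a_t\ne a_{t-1}),
\qquad
\OPT=\min_i\sum_{t=1}^T\ell_t(i).
\]
The worst-case regret $\E[\ALG]-\OPT$ is well understood.
For $D=1$ and $T\ge K$, \citet{ADT12} and \citet{DDKP14} determined it up to a logarithmic factor, and \citet{Gan26} showed that it is $\Theta(K^{1/3}T^{2/3}/\log^{2/3}(2+T/K))$.

\paragraph{Guarantees in terms of the best arm.}
A regret of about $T^{2/3}$ says little when some arm is nearly perfect.
For such instances one wants a \emph{first-order}, or \emph{small-loss}, guarantee.
We call an algorithm \emph{$\rho$-competitive with additive term $\alpha$} if
\[
\E[\ALG]\le\rho\,\OPT+\alpha
\]
holds for all loss sequences of length $T$.
The algorithm may know $T$.

\paragraph{Full feedback or free switches.}
If all losses are observed, \citet{BB00} achieve $\rho=1+\eps$ with $\alpha=O(D\log K/\eps)$.
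With bandit feedback and free switches, the same ratio is possible with an additive term that depends only on $K$ and $\eps$ \citep{LST18}.
In both settings the horizon is irrelevant, so inserting rounds with no loss does no harm.

\paragraph{Bandit feedback and costly switches.}
Under both restrictions, such idle rounds matter.
An algorithm that explores on a fixed schedule pays for switches while nothing happens.
An algorithm that switches only after a loss has another problem: it cannot tell how much the other arms lost in the meantime.
To our knowledge, the published work leaves open whether the guarantee of Blum and Burch has a bandit analogue and, if it does not, how the horizon must enter.
We answer the first question exactly and the second up to a polynomial.

\subsection{Our Results}

A simple baseline visits the arms cyclically and leaves each arm once its loss during the visit reaches $\tau=K(D+1)/\eps$.
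It makes at most $K(\OPT/\tau+1)$ visits, each costing at most $\tau+1+D$.
It is therefore $(K+\eps)$-competitive with an additive term independent of $T$.

Our main result lowers the ratio to $1+\eps$ at a price polynomial in the iterated logarithm of $T$.

\begin{theorem}\label{thm:UB}
For every $\eps\in(0,1]$, there is an algorithm which, on every loss sequence, satisfies
\[
\E[\ALG]\le(1+\eps)\OPT+D\,(K/\eps)^{O(1)}(\log^*T)^9 .
\]
\end{theorem}

The proof occupies Sections~\ref{sec:UB} and~\ref{sec:test}.
Its main tool is a test that decides, from two short lists of time stamps, whether few or many stamps are missing between them.
The test works at most positions of every increasing sequence of integers.

In Section~\ref{sec:LB}, we show that any improvement on the baseline's ratio must pay an iterated logarithm.

\begin{theorem}\label{thm:LB}
There is an absolute constant $r_0$ such that the following holds whenever $r:=\lfloor\frac12\log^*T\rfloor\ge\max\{K,r_0\}$, even for losses in $\{0,1\}$.
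\begin{enumerate}
\item[(a)] If an algorithm is $(K-\eps)$-competitive with additive term $\alpha$, where $0<\eps\le K-1$, then
\[\max\{\alpha,1\}\ge(11K)^{-K/\eps}\,r .\]
\item[(b)] For every integer $0\le L\le r/K-1$ and every algorithm, which may depend on $L$, there is an instance with $\OPT\le L$ and $\E[\ALG]\ge\frac12((K+1)L-1)$.
\end{enumerate}
\end{theorem}

So for fixed $K$, $D$, and $\rho\in(1,K)$, the optimal additive term is $(\log^*T)^{\Theta(1)}$.
In terms of regret, no bound of the form $o(\OPT)+O(1)$ holds uniformly in $T$.
On the other hand, given a bound $L\ge\max\{1,\OPT\}$, tuning $\eps$ in Theorem~\ref{thm:UB} yields regret $L^{1-c}D(K\log^*T)^{O(1)}$ for an absolute constant $c>0$.
Our value of $c$ is small, and we do not determine the exact power of $\log^*T$.

In Section~\ref{sec:memory}, we turn to adversaries with memory $\mu\ge1$ \citep{ADT12}.
There, the loss in each round lies in $[0,1]$ and depends on the last $\mu+1$ actions, $\ALG$ is the total loss incurred, and $\OPT$ is the loss of the best constant action sequence.

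\begin{theorem}\label{thm:memory}
For every $\eps\in(0,1]$ and $\mu\ge1$, there is a bandit algorithm satisfying
\[\E[\ALG]\le(1+\eps)\OPT+\mu\big((K/\eps)\log^*T\big)^{O(1)}\]
against every adversary with memory $\mu$.
For fixed $K$ and $\rho<K$, the ratio $\rho$ requires an additive term $\Omega(\log^*T)$ already for $\mu=1$.
\end{theorem}

\subsection{Related Work}

Bandits with switching costs or bounded memory were also studied by \citet{CDS13} and \citet{AT18}, with bounds polynomial in $T$.
First-order bounds with switching costs under full feedback are given by \citet{BB00} and \citet{KV05}.
First-order bounds under partial feedback with free switches are given by \citet{AAGO06}, \citet{Neu15}, and \citet{LST18}.

The closest guarantee that we know of is by \citet{CE25}.
They combine heuristics for Metrical Task Systems, querying one per round, and obtain regret $O(\OPT^{2/3})$ independently of $T$.
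Their algorithm sees the whole task sequence and, while it explores, can move to states that no heuristic suggests.
A bandit algorithm has neither ability, and Theorem~\ref{thm:LB} shows that it cannot have such a guarantee.

The iterated logarithm also governs distributed symmetry breaking \citep{CV86,Lin92} and private learning of thresholds \citep{BNS13,ALMM19,KLMNS20}.
Our test repeatedly replaces integers by the position of the highest bit in which they differ.
This device appears in the stepping-up lemma of Ramsey theory \citep{EHR65}, and similar recursions are used in both of those areas.
Our lower bound applies Ramsey's theorem to rounded probabilities, as \citet{ALMM19} do.
\citet{JSC16} observed that time scales of tower size can hide how many moves have been made in a game.
The game that remains once the clock is hidden resembles the time sharing studied by \citet{KMSY98}.

\section{Notation and Preliminaries}

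We write $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$.
Let $\twr(0)=1$ and $\twr(j+1)=2^{\twr(j)}$.
Then $\log^*T$ is the least $j$ with $\twr(j)\ge T$, and we abbreviate $d=\log^*T$.

\paragraph{Heights.}
For integers $x,y\ge0$, let $\hgt(x,y)$ be the least $h\ge0$ with $\lfloor x/2^h\rfloor=\lfloor y/2^h\rfloor$.

\begin{observation}\label{obs:ht}
If $y$ lies weakly between $x$ and $z$, then $\hgt(x,z)=\max\{\hgt(x,y),\hgt(y,z)\}$.
The two heights in the maximum are different unless both are zero.
\end{observation}

The first claim holds because rounding down is monotone.
If both heights were equal to $h>0$, dividing by $2^{h-1}$ and rounding down would give three distinct integers with the same rounded half, which is impossible.

\paragraph{Standard tools.}
We use the usual second-order bound for HEDGE \citep{FS97}.

\begin{proposition}\label{prop:hedge}
Let $g_1,\dots,g_Q\in[0,\infty)^K$ and let $q_e(i)\propto\exp(-\eta\sum_{e'<e}g_{e'}(i))$. For every arm $i$,
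\[
\sum_{e=1}^Q\big(\langle q_e,g_e\rangle-g_e(i)\big)\le\frac{\ln K}{\eta}+\frac\eta2\sum_{e=1}^Q\sum_{j=1}^Kq_e(j)g_e(j)^2 .
\]
\end{proposition}

We also use the Ramsey bound of \citet{ER52}, in the form stated by \citet{ALMM19}.

\begin{proposition}\label{prop:ramsey}
Let $n>r+1\ge2$ and $q\ge2$. Suppose that $T$ is at least the number obtained from $3nq\log_2q$ by applying $x\mapsto2^x$ a total of $r$ times.
For every coloring of the $(r+1)$-subsets of $[T]$ with $q$ colors, there is an $n$-subset all of whose $(r+1)$-subsets have the same color.
\end{proposition}

\section{Algorithm with an Iterated-Logarithmic Additive Term}\label{sec:UB}

\subsection{Basic Approach and Comparison to Earlier Algorithms}

The mini-batching of \citet{ADT12} switches at regular intervals, and so pays for idle rounds.
Our algorithm switches only after a \emph{hit}, a random event whose probability is proportional to the loss just incurred.
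This rule is similar to the one in the Shrinking Dartboard algorithm \citep{GVW10}.
Most of the time we run a \emph{walk}, which draws a new arm from a distribution $p$ after each hit.
As in \citet{CE25}, rare exploration episodes at random times provide feedback to HEDGE.
Our episodes are \emph{probes}, which stay on one arm for about $m$ hits.

We value a probe by the number $G$ of hits that the walk would have suffered during it.
If the losses are constant in time, the $p$-average of $G$ is $m$, and an arm has $G>m$ precisely when it is better than the walk.
Lemmas~\ref{lem:good} and~\ref{lem:avg} give versions of these two facts for arbitrary losses.

The main obstacle is that $G$ is never observed.
Roughly, a probe deletes $G$ consecutive terms from the walk's sequence of hit times.
To detect this, we count the subsequent hits that still look close to the hits before the probe.
The deletion removes $G$ close hits from the count and brings in $G$ distant ones, so the count drops by about $G$.
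The unknown value from which it drops is the same for all arms and cancels in the regret of HEDGE.

\subsection{Description}

The following lemma provides the notion of closeness. We prove it in Section~\ref{sec:test}.

\begin{lemma}[Gap test]\label{lem:test}
Let $k,s\ge1$ be integers and $w=ks$.
There is a function $\kappa$ from pairs of $(w+1)$-tuples to $[0,1]$ with the following property.
For a strictly increasing sequence $(z_n)$ of nonnegative integers, write
\[\kappa_{n,j}=\kappa\big((z_{n-w},\dots,z_n),(z_{n+j},\dots,z_{n+j+w})\big).\]
If all terms of the sequence that occur below are smaller than $2T$, then:
\begin{enumerate}
\item[(a)] For every $j\ge1$, we have $\sum_{n=1}^N(1-\kappa_{n,j})\le16dkj(N+w)/s$.
\item[(b)] For every set $J$ of $w$ consecutive integers, each at least $2w$, we have
$\frac1w\sum_{j\in J}\sum_{n=1}^N\kappa_{n,j}\le18d(N+w)/k$.
\end{enumerate}
\end{lemma}

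\paragraph{Choice of parameters.}
We assume $\eps\le1/100$ and prove the ratio $1+25\eps$, which suffices after rescaling $\eps$. Set
\begin{gather*}
\gamma=\frac\eps K,\qquad m=\Big\lceil\frac{20}{\eps\gamma}\Big\rceil,\qquad
R=\Big\lceil\frac{4m}\gamma\Big\rceil\lceil\log_2(2m)\rceil,\qquad
k=\lceil d\gamma R\rceil,\qquad s=\lceil d\gamma kR^2\rceil,\\
w=ks,\qquad\delta=\frac\eps w,\qquad\eta=\frac{\eps m}{5Kw^2},\qquad\xi=\frac{\eps\gamma}D .
\end{gather*}
Since $w\ge\gamma^2R^3$, we have $w\ge R$ and $w\ge3m^2/\gamma^2$.
If $T\le5w$, playing a single arm proves the theorem, so we assume $T>5w$.

\paragraph{Hits, walks, and probes.}
After playing arm $i$ in round $t\le T$, the algorithm declares a hit with probability $\lambda_t(i):=\xi\ell_t(i)$.
For the analysis, we append free rounds $t>T$ with $\lambda_t(i):=1$.
A \emph{$p$-walk} draws an arm from $p$ at its start and after each hit, and otherwise stays on its arm.
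A \emph{probe} of arm $i$ plays $i$ and ends with probability $1/m$ at each hit.

\paragraph{Epochs.}
We run HEDGE with learning rate $\eta$ and start new epochs until round $T$ has been played.
With $q$ denoting the current distribution of HEDGE, an epoch consists of the following steps.
\begin{enumerate}
\item Set $p_i=(1-\eps)q(i)+\gamma$. Independently draw $I$ uniformly from $[K]$, $M$ uniformly from $\{2w,\dots,3w-1\}$, and $n^*\ge1$ with $\Pr[n^*=n]=\delta(1-\delta)^{n-1}$.
\item Run a $p$-walk for $w+n^*$ hits, and denote their rounds by $z_{1-w}<\dots<z_{n^*}$. If $z_{n^*}>T$, set $g=0$ and stop.
\item Probe arm $I$.
\item Run a new $p$-walk for $4w$ hits, and denote their rounds by $z'_1<\dots<z'_{4w}$.
\item Compute the score
\[S=\sum_{j=1}^M\kappa\big((z_{n^*-w},\dots,z_{n^*}),(z'_j,\dots,z'_{j+w})\big)\]
and update HEDGE with the loss vector $g(i)=KS\,\mathbf 1(i=I)$.
\end{enumerate}

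\subsection{Analysis}

We first consider a single epoch and condition on the history before it.
Extend the walk of Step~2 indefinitely, as if it had not been interrupted.
The hit times $(z_n)$ of this \emph{virtual walk} are independent of $n^*$.
Let $N$ be the number of $n\in[n^*]$ with $z_n\le T$.
Since $\Pr[n^*=n]=\delta\Pr[n^*\ge n]$, we have the following.

\begin{observation}\label{obs:sample}
For uniformly bounded functions $F_n$ of the virtual walk,
\[\E[F_{n^*}\mathbf 1(z_{n^*}\le T)]=\delta\,\E\sum_{n=1}^NF_n.\]
In particular, the epoch contains a probe with probability $\delta\E[N]\le1$.
\end{observation}

Let $G_t(i)$ be the expected number of hits of a $p$-walk started in round $t$ during an independent probe of $i$ started in the same round. Define
\[
f(i)=\E\sum_{n=1}^NG_{z_n+1}(i),\qquad
\Lambda(i)=\min\Big\{2N,\sum_{t=z_0+1}^{z_N}\lambda_t(i)\Big\}.
\]
The first lemma says that probes of a good arm replace many hits.

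\begin{lemma}\label{lem:good}
For every arm $i$, we have $f(i)\ge\E[2(m-1)N-m\Lambda(i)]-3m^2$.
\end{lemma}
\begin{proof}
Let $\theta=1-1/m$, $\sigma=-\ln\theta$, and $A_n=\sum_{t=z_0+1}^{z_n}\lambda_t(i)$.
A probe started in round $z_n+1$ includes round $z_{n+j}$ with probability
\[\prod_{z_n<t<z_{n+j}}(1-\lambda_t(i)/m)\ge\theta^{A_{n+j}-A_n}.\]
The walk restarts after each hit, and the event $n\le N$ depends only on $n^*$ and $z_n$.
Hence $f(i)\ge\E[W]$, where $W=\sum_{j\ge1}\sum_{n=1}^{N-j}\theta^{A_{n+j}-A_n}$.

By convexity, $\theta^x\ge\theta^j(1+\sigma(j-x))$. Moreover, $\sum_{n=1}^{N-j}(A_{n+j}-A_n)\le jA_N$. Therefore
\[
\sum_{n=1}^{N-j}\theta^{A_{n+j}-A_n}\ge\theta^j\big((N-j)(1+\sigma j)-\sigma jA_N\big).
\]
This also holds for $j\ge N$, when the right-hand side is nonpositive.
The sums of $\theta^j$, $j\theta^j$, and $j^2\theta^j$ over $j\ge1$ are $m-1$, $m(m-1)$, and $m(m-1)(2m-1)$.
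Using $1/m\le\sigma\le1/(m-1)$, we obtain $W\ge2(m-1)N-mA_N-3m^2$.
Since $W\ge0$, we may replace $A_N$ by $\Lambda(i)$.
\end{proof}

The second lemma says that probes of a typical arm replace hardly more than $m$ hits.

\begin{lemma}\label{lem:avg}
Starting from any round and any current arm, a $p$-walk has at most $2m/\gamma$ hits in expectation during an independent probe. Moreover,
\[\sum_ip_if(i)\le(1+3\eps)m\,\E[N]+m^2/\gamma^2 .\]
\end{lemma}
\begin{proof}
For $t>T$, set $\nu_t=y_t(i)=1$ and $\Gamma_t(i)=m$. For $t\le T$, define backwards
\begin{align*}
\nu_t&=\textstyle\sum_ip_i\lambda_t(i)y_{t+1}(i),\\
y_t(i)&=\nu_t+(1-\lambda_t(i))\,y_{t+1}(i),\\
\Gamma_t(i)&=\nu_t+(1-\lambda_t(i)/m)\,\Gamma_{t+1}(i).
\end{align*}
These equations also hold for $t>T$.
By induction, $y_t\ge0$ and $\sum_ip_iy_t(i)=1$, so $y_t(i)\le1/\gamma$.
The quantity $u_t(i):=(\Gamma_t(i)-y_t(i))/(m-1)$ satisfies
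\[u_t(i)=u_{t+1}(i)+\tfrac{\lambda_t(i)}m\big(y_{t+1}(i)-u_{t+1}(i)\big).\]
Thus $0\le u_t(i)\le1/\gamma$ and $0\le\Gamma_t(i)\le m/\gamma$.

\emph{Relating hits to $\nu$.}
Let $a_t$ be the walk's arm, let $\chi_t$ indicate a hit in round $t$, and let $Y_t=y_t(a_t)$.
Given the history up to the choice of $a_t$, the expectation of $Y_{t+1}$ is
\[(1-\lambda_t(a_t))y_{t+1}(a_t)+\lambda_t(a_t)=Y_t-\nu_t+\lambda_t(a_t).\]
So $\chi_t-\nu_t-(Y_{t+1}-Y_t)$ is a bounded martingale difference.
For bounded deterministic weights $c_t$ and an integrable stopping time $\tau$, summation by parts gives
\begin{equation}\label{eq:parts}
\E\sum_{t=t_0}^\tau c_{t+1}\chi_t
=\E\Big[\sum_{t=t_0}^\tau\big(c_{t+1}\nu_t+(c_t-c_{t+1})Y_t\big)+c_{\tau+1}Y_{\tau+1}-c_{t_0}Y_{t_0}\Big].
\end{equation}
Take $c\equiv1$, and let $\tau$ be the last round of an independent probe of $i$ started in round $t_0$.
The recursion for $\Gamma$ gives $\E\sum_{t=t_0}^\tau\nu_t=\Gamma_{t_0}(i)$.
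The expected number of hits is thus at most $\Gamma_{t_0}(i)+1/\gamma\le2m/\gamma$.
This proves the first claim and also shows that $G_t(i)\le\Gamma_t(i)+1/\gamma$.

\emph{Averaging over the arms.}
Let $\Psi_t(i)=\frac m2u_t(i)^2+\frac12(y_t(i)-u_t(i))^2$.
Fix $i$ and $t\le T$. Abbreviate $\lambda=\lambda_t(i)$, $y=y_{t+1}(i)$, and $e=y-u_{t+1}(i)$.
Expanding the squares gives
\begin{align*}
\Psi_t(i)-\Psi_{t+1}(i)
&=\nu_te-\lambda e^2-\frac{\lambda e^2}m+\frac{\lambda^2e^2}{2m}+\frac12\Big(\nu_t-\lambda y-\frac{\lambda e}m\Big)^2\\
&\le\nu_te+(\nu_t-\lambda y)^2 .
\end{align*}
When $i$ is drawn from $p$, the variable $\lambda y$ lies in $[0,\xi/\gamma]\subseteq[0,\eps]$ and has mean $\nu_t$.
Its variance is therefore at most $\eps\nu_t$.
Write $\bar\Psi_t=\sum_ip_i\Psi_t(i)$ and
\[c_t=\sum_ip_i\Gamma_t(i)=1+(m-1)\sum_ip_iu_t(i).\]
Averaging the previous inequality over $i$ yields
\begin{equation}\label{eq:pot}
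c_{t+1}\nu_t\le(1+\eps)m\nu_t+(m-1)(\bar\Psi_{t+1}-\bar\Psi_t),
\end{equation}
where $0\le(m-1)\bar\Psi_t\le m^2/(2\gamma^2)$.

Now condition on $z_0$. We may assume $z_0<T$, since otherwise $N=0$.
Take $t_0=z_0+1$ and $\tau=\min\{z_{n^*},T\}$, so that there are $N$ hits in rounds $t_0,\dots,\tau$.
Equation~\eqref{eq:parts} with constant weights gives $\E\sum_{t=t_0}^\tau\nu_t\le\E[N]+1$, because $\E[Y_{t_0}]=1$.
Next apply \eqref{eq:parts} with the weights $c_t$ above. Using $c_t-c_{t+1}\le\nu_t$ and \eqref{eq:pot}, we get
\[
\E\sum_{n=1}^Nc_{z_n+1}\le\Big((1+\eps)m+\frac1\gamma\Big)(\E[N]+1)+\frac{m^2}{2\gamma^2}+\frac m{\gamma^2}.
\]
The second claim follows from $\sum_ip_iG_t(i)\le c_t+1/\gamma$ and $1/\gamma\le\eps m$.
\end{proof}

We now show that the scores estimate $f$ up to a common offset.

\begin{lemma}\label{lem:score}
There is a number $B$ such that $|\E[g(i)]-B+\delta f(i)|\le2\eps m$ for every arm $i$.
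\end{lemma}
\begin{proof}
Note that $\E[g(i)]=\E[S\,\mathbf 1(z_{n^*}\le T)\mid I=i]$.
Condition on $I=i$, consider the case $z_{n^*}\le T$, and write $n=n^*$.
During the probe, let the virtual walk use independent coins, and let $G$ be its number of hits in these rounds.
Given the history before the probe, $G$ has mean $G_{z_n+1}(i)$.

Let $b=\lceil4m/\gamma\rceil$. By Lemma~\ref{lem:avg}, the Markov property, and Markov's inequality, we have
$\Pr[G\ge(l+1)b\mid G\ge lb]\le1/2$ for all $l\ge0$.
Hence $\Pr[G\ge R]\le1/(2m)$. Another application of Lemma~\ref{lem:avg} gives $\E(G-R)_+\le1/\gamma$.

After the probe, couple the real and the virtual walk.
They share one hit coin for each arm and round, and one draw from $p$ for each round.
While they are on different arms, they meet with probability at least $\gamma$ in each round in which one of them is hit.
Once they meet, they stay together.
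Their sequences of hit times after the probe therefore agree once at most $Z$ initial terms are removed from each, where $\E[Z]\le1/\gamma$.
It follows that $|S-\sum_{j=G+1}^{G+M}\kappa_{n,j}|\le Z$.

Let $S_0=\sum_{j=1}^M\kappa_{n,j}$ and $B=\E[S_0\mathbf 1(z_{n^*}\le T)]$, which does not depend on $i$.
We have $S_0-\sum_{j=G+1}^{G+M}\kappa_{n,j}=\sum_{j=1}^G(\kappa_{n,j}-\kappa_{n,M+j})$, and so
\[
|S_0-S-G|\le Z+2(G-R)_++\sum_{j=1}^R(1-\kappa_{n,j}+\kappa_{n,M+j}).
\]
To bound the last sum, average over $M$ and apply Observation~\ref{obs:sample} and Lemma~\ref{lem:test}.
The lemma applies because $z_{N+5w}\le T+5w<2T$ whenever $N\ge1$.
The contribution of this sum is at most
\[
\delta(\E[N]+w)\Big(\frac{16dkR^2}s+\frac{18dR}k\Big)\le\frac{34(1+\eps)}\gamma .
\]
The total error is at most $38/\gamma\le2\eps m$.
Finally, $\E[G\,\mathbf 1(z_{n^*}\le T)]=\delta f(i)$ by Observation~\ref{obs:sample}.
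\end{proof}

\begin{lemma}\label{lem:epoch}
For every arm $i$, we have
\[\E\big[\langle q,g\rangle-g(i)-\delta m(N-\Lambda(i))\big]\ge-11\eps m.\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:score}, $\E[\langle q,g\rangle-g(i)]\ge\delta(f(i)-\langle q,f\rangle)-4\eps m$.
Since $f\ge0$ and $q\le p/(1-\eps)$, Lemma~\ref{lem:avg} gives $\langle q,f\rangle\le(1+5\eps)m\E[N]+2m^2/\gamma^2$.
Together with Lemma~\ref{lem:good}, this implies
\[
f(i)-\langle q,f\rangle\ge(1-6\eps)m\E[N]-m\E[\Lambda(i)]-3m^2/\gamma^2 .
\]
It remains to use $\delta\E[N]\le1$ and $3\delta m^2/\gamma^2\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:UB}]
Let $Q\le T$ be the number of epochs, and let $\bar N$ be the expected sum of their values of $N$.
Every epoch except possibly the last contains a probe, so Observation~\ref{obs:sample} gives $\E[Q]\le1+\delta\bar N$.

Let $i$ be the best arm. The epochs are disjoint, so their values of $\Lambda(i)$ sum to at most $\xi\OPT$.
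Since $S\le3w$ and $I$ is uniform, each epoch contributes at most $\frac\eta2\cdot9Kw^2\le\eps m$ in expectation to the quadratic term in Proposition~\ref{prop:hedge}.
Summing Lemma~\ref{lem:epoch} over the epochs, we obtain
\[
\delta m(\bar N-\xi\OPT)\le\frac{\ln K}\eta+12\eps m\,\E[Q].
\]
Substituting the bound on $\E[Q]$ gives
\[
(1-12\eps)\bar N\le\xi\OPT+\frac{\ln K}{\eta\delta m}+12w .
\]

Let $H$ be the number of hits in rounds $1,\dots,T$.
Besides the hits counted by $N$, each epoch contributes at most $5w+m\le6w$ to $H$ in expectation.
Thus $\E[H]\le(1+6\eps)\bar N+6w$.
The expected loss is $\E[H]/\xi$ and every switch follows a hit, so $\E[\ALG]\le(1+\eps)\E[H]/\xi$. Altogether,
\[
\E[\ALG]\le(1+25\eps)\OPT+O\Big(\frac1\xi\Big(\frac{w^3K\ln K}{\eps^2m^2}+w\Big)\Big).
\]
Up to factors polylogarithmic in $K/\eps$, we have $w=O(d^3K^5/\eps^9)$, and the additive term is $O(Dd^9K^{15}/\eps^{27})$.
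\end{proof}

\section{The Gap Test: Proof of Lemma~\ref{lem:test}}\label{sec:test}

We describe a randomized test that answers \emph{near} or \emph{far}, and let $\kappa$ be the probability of \emph{near}.
The test is given $z_{n-w},\dots,z_n$ and $z_{n'},\dots,z_{n'+w}$, where $n'=n+j$ and $j$ is unknown to it.

\paragraph{Description of the test.}
Independently draw $a_0$ uniformly from $\{n-w,\dots,n-1\}$ and $b_0$ uniformly from $\{n'+1,\dots,n'+w\}$.
The \emph{left markers} are those of the indices $a_0,a_0+s,\dots$ that are smaller than $n$.
The \emph{right markers} are those of $b_0,b_0-s,\dots$ that are larger than $n'$.
There are at most $k$ of each.
Let $a$ be the last left marker and $b$ the first right marker, so that
\[a<n\le a+s\qquad\text{and}\qquad b-s\le n'<b.\]
The test maintains a weakly monotone sequence $x$ on $[a_0,b_0]$, initially $x=z$.
It performs the following two steps at each of the levels $1,\dots,d$.
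\begin{enumerate}
\item For a marker $v$, write $x^v_t=\hgt(x_t,x_v)$. Answer \emph{far} if some marker $v$ satisfies
\begin{equation}\label{eq:flag}
x^v_n\ne x^v_{n'}\qquad\text{and}\qquad\big(x^v_a=x^v_n\ \text{ or }\ x^v_{n'}=x^v_b\big).
\end{equation}
\item For a marker $v$, let $e(v)=\max\{\hgt(x_v,x_a),\hgt(x_v,x_b)\}$.
Call $v$ \emph{inner} if $e(v)=\hgt(x_a,x_b)$, and \emph{outer} otherwise.
If there is no outer marker, answer \emph{near}.
Otherwise take the first outer marker that minimizes $e$.
\begin{itemize}
\item If it is a left marker, let $c$ be the last inner marker. Replace $x_t$ by $\hgt(x_t,x_c)$ for $t\le c$ and by $0$ for $t>c$.
\item If it is a right marker, let $c$ be the first inner marker. Replace $x_t$ by $\hgt(x_c,x_t)$ for $t\ge c$ and by $0$ for $t<c$.
\end{itemize}
\end{enumerate}
If no answer has been given after level $d$, answer \emph{near}.

By Observation~\ref{obs:ht}, the sequence $x$ remains monotone.
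The test evaluates it only at $n$, $n'$, and the markers, so it uses only its input.
Step~2 looks only at markers. Hence the successive sequences $x$ are determined by $z$ and $(a_0,b_0,a,b)$.

\begin{proof}[Proof of Lemma~\ref{lem:test}(a)]
Fix $j$, $a_0$, and $b_0$. As $n$ increases, $a$ and $b$ do not decrease, so the pair $(a,b)$ takes at most $2k$ values.
Fix one of them, a level, and one of the at most $2k$ markers $v$.
The sequence $x^v$ is monotone on $[a,b]$.
If \eqref{eq:flag} holds, then $[n,n+j]$ contains the first or the last unit step at which $x^v$ changes within $[a,b]$.
This happens for at most $2j$ values of $n$.

So at most $8dk^2j$ values of $n$ receive the answer \emph{far}.
At most $2w(N+w)$ pairs $(a_0,b_0)$ occur for $n\in[N]$, and each has probability at most $1/w^2$ given $n$.
The sum in (a) is therefore at most $16dk^2j(N+w)/w$, as claimed.
\end{proof}

For long gaps, we show that the test fails on only a few cells of a grid.
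Fix $a_0$ and $b_0$ with $b_0-a_0\ge2w$, and arrange the $k^2$ possible pairs $(a,b)$ in rows $a$ and columns $b$.
Call a pair \emph{detected} if the test answers \emph{far} for all $s^2$ pairs $(n,n')$ that correspond to it.

\begin{lemma}\label{lem:grid}
All but at most $6dk$ pairs $(a,b)$ are detected.
\end{lemma}
\begin{proof}
Initially all pairs are \emph{live}.
At each level, every live pair will be shown to be detected, or be discarded, or remain live.
We maintain the following invariant: every live pair has $x_a\ne x_b$, and live pairs in the same row or in the same column have the same sequence $x$.

Fix an index $o$ with $a_0+w\le o\le b_0-w$.
For a live pair with sequence $x$, define $\phi(t)=\hgt(x_t,x_o)$ for $t\le o$ and $\psi(t)=\hgt(x_o,x_t)$ for $t\ge o$.
Then $\phi$ is nonincreasing, $\psi$ is nondecreasing, and $\hgt(x_t,x_{t'})=\max\{\phi(t),\psi(t')\}$ for $t\le o\le t'$.
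By Observation~\ref{obs:ht}, $\phi$ and $\psi$ have no positive value in common. In particular, $\phi(a)\ne\psi(b)$.

Let $\phi^+$ be the least value of $\phi$ on a left marker that exceeds $\phi(a)$.
Let $\psi^+$ be the least value of $\psi$ on a right marker that exceeds $\psi(b)$.
Each is $\infty$ if there is no such marker.
We treat pairs with $\phi(a)>\psi(b)$, which we call \emph{left-high}.
The remaining, \emph{right-high}, pairs are treated symmetrically.

\emph{Discarded pairs.} We discard a left-high pair if one of the following holds:
\begin{enumerate}
\item[(i)] $\phi(a)>\psi(b)\ge\phi(a+s)$;
\item[(ii)] $\phi(a)>\psi^+>\phi(a+s)$;
\item[(iii)] $\phi(a)>\phi(a+s)$, and $\phi(a)$ is the largest value below $\psi^+$ among $\phi(a_0),\phi(a_0+s),\dots,\phi(a_0+(k-1)s)$.
\end{enumerate}
Given $x$ and $b$, each condition holds for at most one $a$, because $\phi$ is monotone.
By the invariant, we discard at most three left-high pairs per column and, symmetrically, at most three right-high pairs per row.
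This is at most $6k$ pairs per level.

\emph{Detected pairs.} A left-high pair that is not discarded has $\phi(a+s)>\psi(b)$.
If $\phi(a)=\phi(a+s)$, then \eqref{eq:flag} holds for $v=b$, because
\[x^b_a=x^b_n=\phi(a)>\psi(b)\ge x^b_{n'}.\]
If $\psi^+<\phi(a+s)$, take a right marker $v$ with $\psi(v)=\psi^+$. Then \eqref{eq:flag} holds because
\[x^v_n=\phi(n)>\psi^+=x^v_{n'}=x^v_b.\]

\emph{Live pairs.} All other left-high pairs remain live. Since (ii) and (iii) fail, they satisfy
\begin{equation}\label{eq:live}
\psi(b)<\phi(a+s)<\phi(a)<\phi^+<\psi^+ .
\end{equation}
For such a pair, $e(v)=\phi(v)$ on left markers and $e(v)=\max\{\phi(a),\psi(v)\}$ on right markers.
By \eqref{eq:live}, Step~2 selects a left outer marker, and $c$ is the last right marker with $\psi(c)=\psi(b)$.
The new value at $a$ is $\phi(a)$ and the new value at $b$ is at most $\psi(b)$, so they differ.
Symmetrically, a right-high pair that remains live satisfies
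\begin{equation}\label{eq:live2}
\phi(a)<\psi(b-s)<\psi(b)<\psi^+<\phi^+,
\end{equation}
and its $c$ is the first left marker with $\phi(c)=\phi(a)$.

Consider two pairs $(a,b)$ and $(\tilde a,b)$ in one column that both remain live. They share $x$, $\psi(b)$, and $\psi^+$.
\begin{itemize}
\item If both are left-high, they use the same $c$.
\item If both are right-high, then $\phi(a)=\phi(\tilde a)$, since otherwise the pair with the smaller value would have $\phi^+<\psi(b)$. Again they use the same $c$.
\item If $(a,b)$ is left-high and $(\tilde a,b)$ is right-high, then $\phi(\tilde a)<\psi(b)<\phi(a)<\psi^+$. So the second pair has $\phi^+<\psi^+$, which contradicts \eqref{eq:live2}.
\end{itemize}
The two pairs therefore obtain the same new sequence.
The argument for rows is symmetric, and the invariant is preserved.

\emph{Termination.} For $l\ge1$, heights of integers below $2\twr(l+1)$ are at most $\twr(l)+1<2\twr(l)$.
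The initial values are below $2T\le2\twr(d)$.
So at level $d$ all values are below $4$ and all heights are at most $2$.
Each of \eqref{eq:live} and \eqref{eq:live2} requires a height of at least $3$, so no pair remains live.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}(b)]
At most $3w(N+w)$ pairs $(a_0,b_0)$ occur for $n\in[N]$ and $j\in J$, and all have $b_0-a_0\ge2w$.
For each of them, Lemma~\ref{lem:grid} leaves at most $6dks^2$ pairs $(n,n')$ with the answer \emph{near}. Therefore
\[
\sum_{j\in J}\sum_{n=1}^N\kappa_{n,j}\le\frac{3w(N+w)\cdot6dks^2}{w^2}=\frac{18dw(N+w)}k.\qedhere
\]
\end{proof}

\section{Lower Bound: Proof of Theorem~\ref{thm:LB}}\label{sec:LB}

We place all losses in a set of rounds that the algorithm cannot tell apart.
On this set, the algorithm in effect commits to a random word listing the arms on which it will suffer its first $r$ losses.
For a word $x\in[K]^r$, let $\#_i(x,j)$ be the number of occurrences of $i$ in $x_1,\dots,x_j$, and let
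\[C(x,i,L)=|\{j\in[r]:\#_i(x,j)\le L\}| .\]

\begin{lemma}\label{lem:word}
Let $r$ be as in Theorem~\ref{thm:LB}.
For every algorithm, there is a distribution $\pi$ on $[K]^r$ with the following property.
For each $i\in[K]$ and $L\in\{0,\dots,r\}$, some instance with losses in $\{0,1\}$ has $\OPT\le L$ and
\[\E[\ALG]\ge\E_{x\sim\pi}[C(x,i,L)]-1.\]
\end{lemma}
\begin{proof}
Modify the algorithm so that it never switches after its $r$th switch.
This does not change $\min\{\ALG,r\}$, which is the quantity that we bound from below.

\emph{Choice of the rounds.}
For $U\subseteq[T]$, let $Z(U)$ be the instance in which all arms have loss $1$ in the rounds of $U$ and loss $0$ elsewhere.
Let $a_t(U)$ be the arm played in round $t$ on $Z(U)$, where all runs use the same random seed.
Set $\zeta=1/(3r^3K^r)$.
Color each set $\{u_1<\dots<u_{r+1}\}$ by the following probabilities, rounded down to multiples of $\zeta$:
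\begin{itemize}
\item for each $x\in[K]^r$, the probability that $(a_{u_j}(U))_{j\le r}=x$, where $U=\{u_1,\dots,u_r\}$;
\item for each $j\in[r]$, the probability $P_j$ that $a_{u_j}(U)\ne a_{u_{j+1}}(U)$, where $U=\{u_1,\dots,u_{j-1}\}$.
\end{itemize}
This uses at most $q=(1+1/\zeta)^{K^r+r}$ colors. Let $n=r/\zeta+2(r+1)^2$.
Since $K\le r$, we have $3nq\log_2q\le\twr(r-1)$ if $r_0$ is large enough.
As $T>\twr(2r-1)$, Proposition~\ref{prop:ramsey} gives a homogeneous set $h_1<\dots<h_n$.
Every tuple used below can be extended to an $(r+1)$-tuple by later elements of this set.

Let $\pi$ be the distribution of the word played in rounds $h_1,\dots,h_r$ on $Z(\{h_1,\dots,h_r\})$.
On $Z(\{h_1,\dots,h_{j-1}\})$, the algorithm switches at most $r$ times.
So for one of the $r/\zeta$ indices $l$ with $j\le l<j+r/\zeta$, its arms in rounds $h_l$ and $h_{l+1}$ differ with probability at most $\zeta$.
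By homogeneity, $P_j\le2\zeta$ for all tuples from the homogeneous set.

\emph{The instance.}
Call the rounds $h_l$ with $l<(r+1)^2$ \emph{active}. All losses in other rounds are $0$.
In an active round $h_l$, every arm other than $i$ has loss $1$.
Arm $i$ has loss $1$ if $r+1$ divides $l$, and loss $0$ otherwise.

For a word $x$, set $l_0=0$.
Let $l_j=l_{j-1}+1$ if $x_j\ne i$, and let $l_j$ be the first multiple of $r+1$ above $l_{j-1}$ if $x_j=i$.
The word has only $r$ letters, so $\lfloor l_j/(r+1)\rfloor=\#_i(x,j)$.
Let $U_x=\{h_{l_1},\dots,h_{l_r}\}$, and let $\mathcal E_x$ be the event that $a_{h_l}(U_x)=x_j$ for all $j$ and all $l_{j-1}<l\le l_j$.

The conditions with $l=l_j$ hold together with probability at least $\pi(x)-\zeta$.
There are at most $r^2$ other conditions.
Up to and including round $h_{l_j}$, the algorithm acts on $Z(U_x)$ as it does on $Z(\{h_{l_1},\dots,h_{l_{j-1}}\})$.
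So for $l_{j-1}<l<l_j$, the bound on $P_j$ gives $\Pr[a_{h_l}(U_x)\ne a_{h_{l_j}}(U_x)]\le2\zeta$.
Hence $\Pr[\mathcal E_x]\ge\pi(x)-3r^2\zeta$.

On $\mathcal E_x$, the run on our instance agrees with the run on $Z(U_x)$ through round $h_{l_r}$.
Indeed, by induction, both runs observe loss $1$ in the rounds of $U_x$ and loss $0$ in the inactive rounds, and in the remaining active rounds both play $i$ and observe loss $0$.
In particular, $x$ lists the arms on which the first $r$ losses are incurred, so the events $\mathcal E_x$ are disjoint.

Finally, replace by $0$ all losses in the rounds $h_l$ with $l\ge(L+1)(r+1)$.
Arm $i$ now has total loss $L$.
The behavior in earlier rounds is unchanged, so on $\mathcal E_x$ the algorithm loses at least $C(x,i,L)$.
The lemma follows by summing over $x$, since $r\cdot K^r\cdot3r^2\zeta=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LB}]
(a) Let $a=\max\{\alpha,1\}$. We may assume $a\le r$.
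Draw $i$ uniformly, and independently draw $L\in\{0,\dots,r\}$ with $\Pr[L\ge c]=a/(a+c)$ for $c=0,\dots,r$.
Then $\E[L]\le a\ln(2r/a)$.
For every word $x$, convexity and $\sum_i\#_i(x,j)=j$ give
\[
\E_{i,L}[C(x,i,L)]=\sum_{j=1}^r\frac1K\sum_{i=1}^K\frac a{a+\#_i(x,j)}
\ge\sum_{j=1}^r\frac{Ka}{Ka+j}\ge Ka\ln\frac r{2Ka}.
\]
By Lemma~\ref{lem:word} and competitiveness,
\[Ka\ln\frac r{2Ka}-1\le(K-\eps)\,a\ln\frac{2r}a+a.\]
Hence $\eps\ln(2r/a)\le K\ln(4K)+2\le K\ln(11K)$, which implies the claim.

(b) Fix a word $x$, and order the arms by the position of their $(L+1)$st occurrence, placing last those that have none.
If $i$ is the $v$th arm in this order, then $C(x,i,L)\ge v(L+1)-1$, where we use $r\ge K(L+1)$.
We average over $i$ and apply Lemma~\ref{lem:word}. Some instance with $\OPT\le L$ then has
\[\E[\ALG]\ge\tfrac12(K+1)(L+1)-2\ge\tfrac12((K+1)L-1).\qedhere\]
\end{proof}

\section{Memory-Bounded Adversaries: Proof of Theorem~\ref{thm:memory}}\label{sec:memory}

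Here the adversary fixes functions $F_t$ with values in $[0,1]$.
In round $t$, the algorithm incurs and observes $F_t(a_{t-\mu},\dots,a_t)$, where indices below $1$ are omitted.
Let $\ell_t(i)=F_t(i,\dots,i)$, so that $\OPT=\min_i\sum_t\ell_t(i)$.

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
For the lower bound, take $F_t=\frac12(\ell_t(a_t)+\mathbf 1(a_t\ne a_{t-1}))$ and apply Theorem~\ref{thm:LB}(a).

For the upper bound, run the algorithm of Section~\ref{sec:UB} with $\xi=\delta/(128\mu K^2w^2)$, declaring a hit with probability $\xi$ times the observed loss.
Lemma~\ref{lem:epoch} uses only $\xi\le\eps\gamma$, so it holds for an \emph{ideal} epoch that observes the losses $\ell_t$.
Couple each real epoch with an ideal one that starts in the same round, has the same $q$, and uses the same random choices.

While the two epochs agree, their hit probabilities differ only in the first $\mu$ rounds of the epoch and in the $\mu$ rounds after a hit.
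In each such round the difference is at most $\xi$.
The ideal epoch has at most $1/\delta+6w$ hits in expectation, so the epochs diverge with probability at most $2\xi\mu/\delta$.

In both epochs, the random variable in Lemma~\ref{lem:epoch} has absolute value at most $3Kw+\delta mn^*$, and this bound has $L_2$-norm at most $4Kw$.
By the Cauchy--Schwarz inequality, the two expectations differ by at most $8Kw\sqrt{2\xi\mu/\delta}=1$.
So Lemma~\ref{lem:epoch} holds for the real epoch with $12$ in place of $11$.

The remaining steps in the proof of Theorem~\ref{thm:UB} use only that the epochs are disjoint, that $n^*$ and $I$ are drawn independently, and that a probe has $m$ hits in expectation.
They apply with $13$ in place of $12$.
Since now $\E[\ALG]=\E[H]/\xi$, we obtain $\E[\ALG]\le(1+25\eps)\OPT+O(w^3/\xi)$.
The additive term is $\mu((K/\eps)\log^*T)^{O(1)}$.
\end{proof}

\begin{thebibliography}{99}\small

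\bibitem[Allenberg et~al.(2006)]{AAGO06}
C.~Allenberg, P.~Auer, L.~Gy\"orfi, and G.~Ottucs\'ak. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. \emph{ALT}, 2006.

\bibitem[Alon et~al.(2019)]{ALMM19}
N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. \emph{STOC}, 2019.

\bibitem[Altschuler and Talwar(2018)]{AT18}
J.~Altschuler and K.~Talwar. Online learning over a finite action set with limited switching. \emph{COLT}, 2018.

\bibitem[Arora et~al.(2012)]{ADT12}
R.~Arora, O.~Dekel, and A.~Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. \emph{ICML}, 2012.

\bibitem[Beimel et~al.(2013)]{BNS13}
A.~Beimel, K.~Nissim, and U.~Stemmer. Private learning and sanitization: pure vs.\ approximate differential privacy. \emph{APPROX-RANDOM}, 2013.

\bibitem[Blum and Burch(2000)]{BB00}
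A.~Blum and C.~Burch. On-line learning and the metrical task system problem. \emph{Machine Learning}, 39, 2000.

\bibitem[Cesa-Bianchi et~al.(2013)]{CDS13}
N.~Cesa-Bianchi, O.~Dekel, and O.~Shamir. Online learning with switching costs and other adaptive adversaries. \emph{NIPS}, 2013.

\bibitem[Cole and Vishkin(1986)]{CV86}
R.~Cole and U.~Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. \emph{Information and Control}, 70, 1986.

\bibitem[Co\c{s}a and Eli\'a\v{s}(2025)]{CE25}
M.~G. Co\c{s}a and M.~Eli\'a\v{s}. Learning-augmented algorithms for MTS with bandit access to multiple predictors. arXiv:2506.05479, 2025.

\bibitem[Dekel et~al.(2014)]{DDKP14}
O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres. Bandits with switching costs: $T^{2/3}$ regret. \emph{STOC}, 2014.

\bibitem[Erd\H{o}s et~al.(1965)]{EHR65}
P.~Erd\H{o}s, A.~Hajnal, and R.~Rado. Partition relations for cardinal numbers. \emph{Acta Math. Acad. Sci. Hungar.}, 16, 1965.

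\bibitem[Erd\H{o}s and Rado(1952)]{ER52}
P.~Erd\H{o}s and R.~Rado. Combinatorial theorems on classifications of subsets of a given set. \emph{Proc. London Math. Soc.}, 1952.

\bibitem[Freund and Schapire(1997)]{FS97}
Y.~Freund and R.~Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.}, 55, 1997.

\bibitem[Gan(2026)]{Gan26}
C.~Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.

\bibitem[Geulen et~al.(2010)]{GVW10}
S.~Geulen, B.~V\"ocking, and M.~Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. \emph{COLT}, 2010.

\bibitem[Jakobsen et~al.(2016)]{JSC16}
S.~K. Jakobsen, T.~B. S{\o}rensen, and V.~Conitzer. Timeability of extensive-form games. \emph{ITCS}, 2016.

\bibitem[Kalai and Vempala(2005)]{KV05}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.}, 71, 2005.

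\bibitem[Kao et~al.(1998)]{KMSY98}
M.-Y. Kao, Y.~Ma, M.~Sipser, and Y.~Yin. Optimal constructions of hybrid algorithms. \emph{J. Algorithms}, 29, 1998.

\bibitem[Kaplan et~al.(2020)]{KLMNS20}
H.~Kaplan, K.~Ligett, Y.~Mansour, M.~Naor, and U.~Stemmer. Privately learning thresholds: closing the exponential gap. \emph{COLT}, 2020.

\bibitem[Linial(1992)]{Lin92}
N.~Linial. Locality in distributed graph algorithms. \emph{SIAM J. Comput.}, 21, 1992.

\bibitem[Lykouris et~al.(2018)]{LST18}
T.~Lykouris, K.~Sridharan, and \'E.~Tardos. Small-loss bounds for online learning with partial information. \emph{COLT}, 2018.

\bibitem[Neu(2015)]{Neu15}
G.~Neu. First-order regret bounds for combinatorial semi-bandits. \emph{COLT}, 2015.

\end{thebibliography}
\end{document}
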